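# Margin Bounds for ReLU Graph Convolutional Networks from Products of Adjacent Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks (GCNs) classify a graph by alternating diffusion along its edges with learned maps on its node features. Existing PAC-Bayes bounds for these models use two numbers from each weight matrix, its spectral norm and its Frobenius norm. They also carry polynomial factors in the width and depth.

We prove a bound that uses the whole singular spectrum, for bias-free ReLU GCNs with nonnegative diffusion and mean readout. It charges only for pairs of singular values, taken from adjacent layers, whose normalized product exceeds a constant times the normalized margin. The bound is additive over layers, up to logarithms. It has no width factor, and for the usual normalized diffusion it has no degree factor. It can stay bounded while the Frobenius norms diverge.

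We also prove a converse for two classes and depth at least three, with unrestricted widths and input dimension. For each graph and each prescribed spectrum, the two results locate the margin at which generalization from $m$ examples begins. They agree up to a factor $m^{o(1)}$, a polylogarithm of the depth, and an explicit spectral factor. That factor equals one when the top singular value of each hidden layer has multiplicity at least $50\log_2(2m)$.

## Lay Summary

A graph neural network transforms information in stages, and each stage passes some patterns strongly and others weakly. Guarantees about its accuracy on new data usually worsen with every pattern it can pass, however weakly. We show that a combination of patterns from two consecutive stages matters only if it is strong enough to affect the network's decision. Under conditions that we state, counting these combinations gives nearly the best possible guarantee based on the strengths alone.

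# Chapter 1. The graph classification task

An example consists of a graph $G$ on $n$ nodes, a feature matrix $X\in\mathbb R^{n\times h_0}$ whose rows have Euclidean norm at most $B$, and a label $y\in[K]$, where $K\ge2$. The number $n$ may vary between examples.

Each graph has a diffusion matrix $P$ with nonnegative entries and no zero row or column. The standard choice [3] is $\tilde L=D^{-1/2}(A+I)D^{-1/2}$, where $A$ is the adjacency matrix and $D$ is the degree matrix of $A+I$.

Let $\sigma(x)=\max(x,0)$. A GCN with $l\ge2$ layers and weights $W_i\in\mathbb R^{h_{i-1}\times h_i}$, where $h_l=K$, computes

$$H_0=X,\qquad H_i=\sigma(PH_{i-1}W_i)\quad(1\le i<l),\qquad f_w=\tfrac1n\mathbf 1^\top H_{l-1}W_l. \tag{1.1}$$

Its margin on an example is $f_w[y]-\max_{j\ne y}f_w[j]$. We write $L_{\mathcal D,\gamma}$ for the probability, under the data distribution $\mathcal D$, that the margin is at most $\gamma$. We write $L_{S,\gamma}$ for the corresponding frequency on an i.i.d. sample $S$ of size $m$.

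**Definition 1.1 (Graph factor).** Set $g(G)=\frac1n\mathbf 1^\top P^{l-1}\mathbf 1$.

Since $\|\tilde L\|_2=1$, the standard diffusion has $g(G)\le1$ on every graph.

**Definition 1.2 (Pair complexity).** A *profile* $s=(s_1,\dots,s_l)$ is a list of sequences $1=s_{i,1}\ge s_{i,2}\ge\dots\ge0$, each with finitely many nonzero terms. The profile of a network lists the singular values of the matrices $W_i/\|W_i\|_2$. For $\epsilon>0$, set

$$\mathcal C_s(\epsilon)=\sum_{i=1}^{l-1}\ \sum_{(j,k):\ s_{i,j}s_{i+1,k}\ge\epsilon}\left(\frac{s_{i,j}\,s_{i+1,k}}{\epsilon}\right)^2 .$$

This quantity is nondecreasing in each $s_{i,j}$, and $\mathcal C_s(t\epsilon)\le \mathcal C_s(\epsilon)/t^2$ for $t\ge1$. We also write $r_i=\|W_i\|_F^2/\|W_i\|_2^2$ for the stable rank and $h$ for the largest hidden width.

# Chapter 2. PAC-Bayes theory

We use the PAC-Bayes theorem in its relative-entropy form.

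**Theorem 2.1 (Maurer [4]).** Fix a loss with values in $[0,1]$, a prior $\mathcal P$ on predictors, and $m\ge8$. With probability at least $1-\delta$, every posterior $\mathcal Q$ satisfies

$$\mathrm{kl}\big(L_S(\mathcal Q)\,\|\,L_{\mathcal D}(\mathcal Q)\big)\le \Xi_0:=\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln(2\sqrt m/\delta)}{m}.$$

Here $\mathrm{kl}$ is the binary relative entropy. The inequality $\mathrm{kl}(a\|b)\ge(b-a)^2/(2b)$ for $b\ge a$ gives

$$L_{\mathcal D}(\mathcal Q)\le L_S(\mathcal Q)+\sqrt{2L_S(\mathcal Q)\,\Xi_0}+2\Xi_0. \tag{2.1}$$

The predictors in this theorem need not have the architecture of the trained network.

# Chapter 3. Towards a spectral theory of GCN generalization

Liao, Urtasun and Zemel [2] extended the perturbation analysis of Neyshabur et al. [5] to GCNs. Their bound contains a factor $d^{l-1}$, where $d$ bounds the degrees. The thesis [1] reduced this factor to $d$.

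**Theorem 3.1 (Theorem 9.1 of [1]).** For the diffusion $\tilde L$, with probability at least $1-\delta$, every $w$ satisfies

$$L_{\mathcal D,0}\le L_{S,\gamma}+O\left(\sqrt{\frac{B^2\,d\,l^2(h+\ln l)\prod_i\|W_i\|_2^2\sum_i r_i+\ln(m/\delta)}{\gamma^2m}}\right).$$

With $\epsilon=\gamma/(B\prod_i\|W_i\|_2)$, this asks for about $dl^2h\sum_ir_i/\epsilon^2$ examples. Ju et al. [6] removed the degree for smooth activations, and Sun and Lin [7] removed it for ReLU. Both results retain the width. Yi [8] states a bound with $K$ in place of $h$, which we discuss in Section 5.5.

The closest result to ours is due to Shamir [9]. For feedforward networks with scalar output and any 1-Lipschitz activations vanishing at zero, he shows that

$$\tilde O\Big(\epsilon^{-4}\sum_i r_ir_{i+1}\Big)$$

examples bring the normalized Rademacher complexity below $\epsilon$.

Spectral decay has been used in the compression bounds of Arora et al. [12], in those of Suzuki et al. [13] for decay $j^{-\alpha}$ with $\alpha>1/2$, and by Ledent et al. [14] for Schatten exponents $p\le2$. In the other direction, spectral norms alone cannot give width-free bounds [15, 16].

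These results leave open which function of the singular values is the right one. The next two chapters address that question.

# Chapter 4. Improvement on the GCN PAC-Bayes bound

**Theorem 4.1.** There are universal constants $c\in(0,1)$ and $C$ such that the following holds. Fix $l\ge2$, $m\ge8$ and $\delta\in(0,1)$, and suppose that $g(G)\le g$ almost surely. With probability at least $1-\delta$, simultaneously for all $\gamma>0$ and all networks (1.1) with nonzero weight matrices of any hidden widths,

$$L_{\mathcal D,0}\le L_{S,\gamma}+\sqrt{L_{S,\gamma}\,\Xi}+\Xi, \tag{4.1}$$

where $s$ is the profile of the network and

$$\Xi=C\,\frac{\mathcal C_s(c\epsilon)\,\ln^4(2+l/\epsilon)\,\ln(Km)+\ln(m/\delta)}{m},\qquad \epsilon=\frac{\gamma}{Bg\prod_i\|W_i\|_2}.$$

For the diffusion $\tilde L$ one may take $g=1$.

**Corollary 4.1.1.** The pair complexity in Theorem 4.1 obeys the following bounds.

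1. $\mathcal C_s(\epsilon)\le\epsilon^{-p}\sum_{i<l}\big(\sum_js_{i,j}^p\big)\big(\sum_ks_{i+1,k}^p\big)$ for every $p\ge2$.
2. $\mathcal C_s(\epsilon)\le\epsilon^{-2}h\sum_ir_i$.
3. If $s_{i,j}\le j^{-\alpha}$ with $0<\alpha<1/2$, and $\epsilon\le1$, then $\mathcal C_s(\epsilon)=O_\alpha\big(l\,\epsilon^{-1/\alpha}\ln(e/\epsilon)\big)$.

*Proof.* Part 1 uses $x^2\le x^p$ for $x\ge1$. Part 2 is the case $p=2$ together with $r_{i+1}\le h$. For part 3, put $u=\epsilon^{-1/\alpha}$. Summing over $k$ first gives $\sum_{jk\le u}(jk)^{-2\alpha}\le u^{1-2\alpha}(1+\ln u)/(1-2\alpha)$. ∎

Part 2 replaces the factor $dl^2$ of Theorem 3.1 by logarithms. For ReLU, part 1 with $p=2$ improves the exponent of [9] from four to two.

Part 3 goes beyond any bound in terms of stable ranks, since there the stable ranks can grow like $h^{1-2\alpha}$. The threshold on *products* is what gives this exponent. Discarding the singular values below $\epsilon$ in each layer separately, and then using $p=2$, gives only $\epsilon^{2-2/\alpha}$. For $\alpha=1/4$ that is $\epsilon^{-6}$, against $\tilde O(\epsilon^{-4})$ here.

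The rest of the chapter proves Theorem 4.1. Three devices in the proof appear in [9]: sampling neurons by their outgoing weights, splitting the spectrum at $1/2$, and charging variance to lost norm. The multilevel estimate of a neuron follows Daniely and Granot [10] and Rhee and Glynn [11]. In our construction each band of singular values reads its own truncation of the preceding layer, and a separate low-dimensional channel carries the part of the signal that loses no norm.

## 4.1 Improvement on graph dependency

By homogeneity we may take $B=1$ and $\|W_i\|_2=1$. Put $P_i=P$ for $i<l$, put $P_l=\mathbf 1^\top/(ng)$, and let $Z_i=P_iH_{i-1}W_i$. The normalized output is $f=Z_l$, and margin $\gamma$ for $f_w$ corresponds to margin $\epsilon$ for $f$.

For $0\le i<l$, let $\mu_i=P^i\mathbf 1$ and $\mu_i'=\frac1n(P^\top)^{l-1-i}\mathbf 1$. These vectors are positive, and $\langle\mu_i,\mu_i'\rangle=g(G)$. For a matrix $M$ with $n$ rows, define

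$$|M|_i^2=\frac1{g(G)}\sum_v\frac{\mu_i'(v)}{\mu_i(v)}\,\|M[v,:]\|_2^2 .$$

Let $|\cdot|_l$ be the Euclidean norm on row vectors. The next lemma is a form of Schur's test.

**Lemma 4.2.** We have $|X|_0\le1$, and $|P_iM|_i\le|M|_{i-1}$ for $1\le i\le l$.

*Proof.* The first claim holds because $\mu_0=\mathbf 1$ and $\sum_v\mu_0'(v)=g(G)$. For $i<l$, Cauchy–Schwarz gives

$$\|(PM)[v,:]\|_2^2\le\mu_i(v)\sum_uP_{vu}\frac{\|M[u,:]\|_2^2}{\mu_{i-1}(u)}.$$

Multiply by $\mu_i'(v)/\mu_i(v)$, sum over $v$, and use $P^\top\mu_i'=\mu_{i-1}'$.

For $i=l$, note that $\mu'_{l-1}=\mathbf 1/n$. Cauchy–Schwarz then gives $\|\frac1n\mathbf 1^\top M\|_2\le g(G)|M|_{l-1}$. ∎

We drop the subscript from now on. Each squared norm is a weighted sum of squared row norms, so the following facts hold.

- $|MW|\le|M|\,\|W\|_2$.
- Squared norms add over columns, and over matrices with orthogonal row spaces.
- The map $\sigma$ is 1-Lipschitz, and $|Z|^2=|\sigma(Z)|^2+|Z-\sigma(Z)|^2$.

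In particular $|f|\le1$. If $\epsilon\ge2$, then $L_{S,\gamma}=1$ and (4.1) is trivial, so assume $\epsilon<2$.

Let $c_0\le1/4$ be a small universal constant, to be chosen in Section 4.6. Define an integer $J$ and parameters $\theta,\Lambda$ by

$$\theta=2^{-J}\in(c_0\epsilon/2,\ c_0\epsilon],\qquad \Lambda=J+\lceil\log_2l\rceil .$$

The symbol $\lesssim$ hides universal constants that do not depend on $c_0$.

## 4.2 Removing small singular values

**Lemma 4.3.** Setting to zero all singular values at most $\theta$, in all layers, changes $f$ by at most $2\theta$.

*Proof.* Write $W_i=W_i'+W_i''$, where $W_i''$ is the discarded part. Let $Z_i'$ and $H_i'$ belong to the new network. The two parts have orthogonal row spaces, so

$$|Z_i-Z_i'|^2\le|H_{i-1}-H_{i-1}'|^2+|H_{i-1}W_i''|^2 .$$

Since $\theta\le1/2$, we have $W_i''W_i''^\top\preceq\frac43\theta^2(I-W_iW_i^\top)$. With the convention $H_l=Z_l$, the last term is therefore at most $\frac43\theta^2(|H_{i-1}|^2-|H_i|^2)$. These differences sum to at most one. ∎

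From now on $W_i$, $Z_i$ and $H_i$ refer to the truncated network, while $f$ remains the original normalized output.

Decompose $W_i=\sum_{a=0}^{J-1}W_i^a$, where the *band* $W_i^a$ holds the singular values in $(2^{-a-1},2^{-a}]$. We use the following notation.

- $F_{i,a}=\|W_i^a\|_F^2$. Note that $F_{i,0}\ge1$.
- $\Pi_i^a$ is the orthogonal projection of $\mathbb R^{h_i}$ onto the row space of $W_i^a$.
- $\Pi_i^{(b)}=\sum_{a\le J+1-b}\Pi_i^a$ for $0\le b<J$. Band $b$ of the next layer will read only this part of layer $i$. It always includes $a=0$.
- $O_i$ is the orthogonal projection of $\mathbb R^{h_i}$ onto the column space of $W_{i+1}^0$.

For $1\le i<l$, take whichever of $\Pi_i^0$ and $O_i$ has smaller rank $k_i$. Write it as $E_iE_i^\top$, where $E_i$ has $k_i$ orthonormal columns. Then

$$1\le k_i\le4\min(F_{i,0},F_{i+1,0}). \tag{4.2}$$

Put $\psi_i(Z)=\sigma(Z)-ZE_iE_i^\top$, which is a 2-Lipschitz map. Finally, set

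$$\mathcal K_i=\theta^{-2}\sum_{a+b\le J+1}F_{i,a}F_{i+1,b}.$$

Every pair of singular values counted here has product greater than $\theta/8$. Hence

$$\sum_{i<l}\mathcal K_i\le\mathcal C_s(\theta/8)\le\mathcal C_s(c_0\epsilon/16). \tag{4.3}$$

## 4.3 A posterior on sketched networks

We build a random predictor, called a *sketch*, with feature matrices $\Phi_i$. Alongside it we build auxiliary matrices $A_i$ so that $\hat Z_i=P_i\Phi_{i-1}A_i$ approximates $Z_i$. Start with $\Phi_0=X$, $A_1=W_1$ and $k_0=0$.

Let $\Sigma_i$ be diagonal, with one entry for each column of $\Phi_i$. Its first $k_i$ entries are $1/l$ and the rest are $1$. Put $\mathcal E_i=|\Phi_i\Sigma_i^{1/2}|^2$.

At step $i=1,\dots,l-1$, write $\Psi=P_i\Phi_{i-1}$. Each occurrence of $[u]_\tau$ denotes a fresh draw from $\mathcal N(u,\tau^2\Sigma_{i-1})$. Averaging over that draw gives

$$\mathbb E\,|\Psi([u]_\tau-u)|^2\le\tau^2\mathcal E_{i-1}. \tag{4.4}$$

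Step $i$ creates two kinds of units. Each unit adds a column to $\Phi_i$ and a matching row to $A_{i+1}$. Below, $e_j$ is a standard basis vector.

**Linear units.** For $j=1,\dots,k_i$, add the column $\Psi[A_iE_ie_j]_{\tau}$, where $\tau^2=\theta^2/(\Lambda k_i)$, and the row $e_j^\top E_i^\top W_{i+1}$. These columns come first and form a matrix $Y_i$.

**Sampled units.** For $r=0,\dots,\Lambda$, put $\tau_r^2=4^{-r}/(44\Lambda)$. Let $\pi_r$ be the probabilities proportional to $4^{-r}$, so that $\frac344^{-r}\le\pi_r\le4^{-r}$.

For each nonzero band $W_{i+1}^b$, let $v_j$ be its $j$th row and put $p_j=\|v_j\|_2^2/F_{i+1,b}$. When $p_j>0$, define

$$u_j=p_j^{-1/2}A_i\Pi_i^{(b)}e_j,\qquad u_j'=p_j^{-1/2}A_i\Pi_i^{(b)}E_iE_i^\top e_j .$$

Create $T=T_{i,b}=\lceil\Lambda^2F_{i+1,b}/\theta^2\rceil$ independent units. Each draws $j\sim p$ and, independently, a *level* $r\sim\pi$. It computes

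$$\Delta=\begin{cases}\sigma(\Psi[u_j]_{\tau_0})-\Psi[u_j']_{\tau_0},&r=0,\\ \sigma(\Psi[u_j]_{\tau_r})-\sigma(\Psi[u_j]_{\tau_{r-1}}),&r\ge1.\end{cases}$$

It adds the column $2^{r/2}\Delta/\sqrt{T\pi_r}$ and the row $2^{-r/2}v_j/\sqrt{T\pi_rp_j}$.

**Output.** The sketch returns $\hat f=P_l\Phi_{l-1}\tilde A_l$, where $\tilde A_l$ is $A_l$ plus independent $\mathcal N(0,\theta^2/\Lambda)$ entries.

No random choice depends on the input. The matrices $A_i$ depend only on the weights and the draws $(j,r)$, and the rows of $A_i$ lie in the row space of $W_i$.

## 4.4 Improvement on the perturbation bound

Fix an input. Put $\hat Z_0=\hat H_0=X$, and $\hat H_i=\sigma(\hat Z_i)$ for $1\le i<l$. For $0\le i<l$, define

$$R_i=\Phi_iA_{i+1}-\hat H_iW_{i+1},\qquad D_i=|\hat Z_i-\hat H_i|^2+|\hat H_i(I-O_i)|^2 .$$

Thus $R_0=0$ and $\hat Z_{i+1}=P_{i+1}(\hat H_iW_{i+1}+R_i)$. For $i\ge1$, put $V_i=\max_b|\psi_i(\hat Z_i\Pi_i^{(b)})|^2$. Let $\mathbb E_i$ denote expectation conditional on all steps before $i$.

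**Lemma 4.4.** For $1\le i<l$ we can write $R_i=\beta_i+\rho_i+\nu_i$, where $\beta_i$ and $\rho_i$ are determined by the earlier steps, $\beta_i\Pi_{i+1}^0=0$, and $\mathbb E_i\nu_i=0$. Moreover,

$$|\beta_i|^2\le\theta^2D_{i-1}+\tfrac16|R_{i-1}|^2, \tag{4.5}$$

$$l|\rho_i|^2+\mathbb E_i|\nu_i|^2\le\tfrac{\theta^2}{\Lambda}(4V_i+3\mathcal E_{i-1}), \tag{4.6}$$

$$\mathbb E_i\mathcal E_i\le\tfrac1l|\hat Z_i|^2+3\Lambda V_i+\tfrac12\mathcal E_{i-1}, \tag{4.7}$$

$$V_i\lesssim D_{i-1}+D_i+|R_{i-1}|^2. \tag{4.8}$$

*Proof.* **The mean.** The linear units contribute $\hat Z_iE_iE_i^\top W_{i+1}$ to $\mathbb E_i[\Phi_iA_{i+1}]$.

A sampled unit contributes $\Delta v_j/(T\pi_r\sqrt{p_j})$ to $\Phi_iA_{i+1}$. The expectations over the levels telescope, so the units of band $b$ have total mean

$$\sum_j\sqrt{p_j}\,\big(\mathbb E_i\sigma(\Psi[u_j]_{\tau_\Lambda})-\Psi u_j'\big)v_j=\psi_i(\hat Z_i\Pi_i^{(b)})W_{i+1}^b+M_bW_{i+1}^b .$$

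Here $M_b$ has columns $\sqrt{p_j}\,(\mathbb E_i\sigma(\Psi[u_j]_{\tau_\Lambda})-\sigma(\Psi u_j))$, taken to be zero when $p_j=0$. By (4.4), $|M_b|^2\le\tau_\Lambda^2\mathcal E_{i-1}$. Define

$$\beta_i=\sum_b\big(\psi_i(\hat Z_i\Pi_i^{(b)})-\psi_i(\hat Z_i)\big)W_{i+1}^b,\qquad\rho_i=\sum_bM_bW_{i+1}^b,\qquad \nu_i=R_i-\mathbb E_iR_i.$$

These sum to $R_i$. Since $\hat Z_i\Pi_i^{(0)}=\hat Z_i$, the term $b=0$ of $\beta_i$ vanishes, so $\beta_i\Pi_{i+1}^0=0$.

**Proof of (4.5).** Orthogonality of the bands gives

$$|\beta_i|^2\le4\sum_b4^{-b}\sum_{a>J+1-b}|\hat Z_i\Pi_i^a|^2\le\frac{\theta^2}3\sum_{a\ge1}4^a|\hat Z_i\Pi_i^a|^2 .$$

We have $|\hat Z_i\Pi_i^a|^2\le2|\hat H_{i-1}W_i^a|^2+2|R_{i-1}\Pi_i^a|^2$. The claim follows from $\sum_{a\ge1}4^a|\hat H_{i-1}W_i^a|^2\le D_{i-1}$ and $4^a\theta^2\le1/4$.

**Proof of (4.6).** Fix a band, and let $q_r$ be the conditional mean of $|\Delta|^2$ given the earlier steps and the level $r$. By (4.4),

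$$q_0\le3V_i+6\tau_0^2\mathcal E_{i-1},\qquad q_r\le5\tau_r^2\mathcal E_{i-1}\quad(r\ge1).$$

The units are conditionally independent. Those of band $b$ have total variance at most

$$\frac{F_{i+1,b}}T\sum_r\frac{q_r}{\pi_r}\le\frac{\theta^2}{\Lambda^2}(4V_i+\mathcal E_{i-1}),$$

and there are at most $\Lambda$ bands. The linear units add variance at most $\theta^2\mathcal E_{i-1}/\Lambda$. Finally, $4^{-\Lambda}\le\theta^2/l^2$ gives

$$l|\rho_i|^2\le\tfrac43l\,\tau_\Lambda^2\mathcal E_{i-1}\le\theta^2\mathcal E_{i-1}/\Lambda .$$

**Proof of (4.7).** The linear units satisfy

$$\mathbb E_i|Y_i|^2\le|\hat Z_i|^2+\theta^2\mathcal E_{i-1}/\Lambda, \tag{4.9}$$

and they enter $\mathcal E_i$ with weight $1/l$. Each band contributes $\sum_r2^rq_r\le3V_i+\mathcal E_{i-1}/(4\Lambda)$. Sum over the bands and use $\theta\le1/2$.

**Proof of (4.8).** The definitions give

$$|\hat Z_i(I-\Pi_i^0)|\le\sqrt{D_{i-1}}+|R_{i-1}|,\qquad|\hat Z_i(I-O_i)|\le2\sqrt{D_i}.$$

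One of these two inequalities bounds $|\hat Z_i(I-E_iE_i^\top)|$. Since $\psi_i$ is 2-Lipschitz,

$$|\psi_i(\hat Z_i\Pi_i^{(b)})|\le|\hat H_i-\hat Z_i|+|\hat Z_i(I-E_iE_i^\top)|+2|\hat Z_i(I-\Pi_i^0)| .$$

This proves (4.8). ∎

The errors of Lemma 4.4 can now be summed without a factor of $l$.

**Lemma 4.5.** If $c_0$ is small enough, then $\mathbb E(\hat f[y]-f[y])^2\lesssim\theta^2$ for every input and every $y\in[K]$.

*Proof.* Put $N_0=0$ and $N_i=\mathbb E(|\beta_i|^2+l|\rho_i|^2+|\nu_i|^2)$, and let $N=\sum_iN_i$. This is finite, because the indices range over finite sets and Gaussians have all moments. Also $\mathbb E|R_i|^2\le3N_i$.

Let $M$ be determined by the steps before $i$. The matrices $MW_{i+1}^0$ and $M(W_{i+1}-W_{i+1}^0)+\beta_i$ have orthogonal row spaces. Therefore

$$|MW_{i+1}+\beta_i|^2\le|MO_i|^2+\tfrac12|M(I-O_i)|^2+2|\beta_i|^2 .$$

Add $\rho_i$ using $|x+x'|^2\le(1+\frac1l)|x|^2+(1+l)|x'|^2$, and then add the centered term $\nu_i$. This gives

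$$\mathbb E|MW_{i+1}+R_i|^2\le(1+\tfrac1l)\mathbb E|M|^2-\tfrac12\mathbb E|M(I-O_i)|^2+3N_i. \tag{4.10}$$

Taking $M=\hat H_i-H_i$ and iterating yields

$$\mathbb E|\hat Z_l-Z_l|^2\le3eN. \tag{4.11}$$

Taking $M=\hat H_i$ yields

$$\mathbb E|\hat Z_{i+1}|^2+\tfrac12\mathbb ED_i\le(1+\tfrac1l)\mathbb E|\hat Z_i|^2+3N_i .$$

Iterating this inequality gives $\mathbb E|\hat Z_i|^2\le e(1+3N)$. Summing it over $i$ then gives $\sum_i\mathbb ED_i\lesssim1+N$.

By (4.8), it follows that $\sum_i\mathbb EV_i\lesssim1+N$. By (4.7) and $\mathcal E_0\le1$, it follows that $\sum_i\mathbb E\mathcal E_i\lesssim\Lambda(1+N)$. Summing (4.5) and (4.6) now shows that

$$N\le C_1\theta^2(1+N)+\tfrac12N$$

for a universal $C_1$. Since $\theta<2c_0$, we may ensure that $C_1\theta^2\le1/4$. Then $N\le4C_1\theta^2\le1$.

By (4.9), $\mathbb E|\Phi_{l-1}|^2\le\mathbb E|Y_{l-1}|^2+\mathbb E\mathcal E_{l-1}\lesssim\Lambda$. The output noise therefore adds $O(\theta^2)$ to the mean squared error of each coordinate. Combining this with (4.11) and Lemma 4.3 finishes the proof. ∎

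## 4.5 Selecting the prior

The *shape* of a sketch is a list of nonnegative integers. It begins with $J$. For each $i$ it then records $k_i$, the numbers $T_{i,0},\dots,T_{i,J-1}$, and the level of every sampled unit. The shape and the Gaussian draws determine $\hat f$. Neither the indices $j$ nor the hidden widths are needed to evaluate it.

Give a shape $(t_1,t_2,\dots)$ the weight $\prod_j2^{-t_j-1}$. No shape is a prefix of another, so these weights sum to at most one, and normalizing them only increases them.

The prior $\mathcal P$ draws a shape with these normalized weights. It then draws each Gaussian vector independently from $\mathcal N(0,\tau^2I)$, where $\tau$ is the scale assigned to that vector in Section 4.3. These scales are functions of the shape.

**Lemma 4.6.** The law $\mathcal Q$ of the sketch satisfies $\mathrm{KL}(\mathcal Q\|\mathcal P)\lesssim\Lambda^4\sum_i\mathcal K_i$.

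*Proof.* By convexity, we may condition on all draws $(j,r)$ and then average. Conditionally, the shape is fixed and the Gaussian vectors are independent. A vector $[u]_\tau$ drawn at step $i$ contributes at most

$$\frac{\|u\|_2^2}{2\tau^2}+\frac{k_{i-1}}2\ln l .$$

The definition of the rows of $A_i$ gives

$$\mathbb E\|A_i\Pi_i^a\|_F^2\le F_{i,a}+F_{i,a}\sum_r2^{-r}\le3F_{i,a}.$$

By (4.2), the linear units of step $i$ have expected cost at most

$$\frac{3\Lambda k_i}{2\theta^2}\sum_aF_{i,a}+\frac{k_ik_{i-1}}2\ln l\lesssim\Lambda\mathcal K_i .$$

A sampled unit of band $b$ draws two vectors. Its expected cost is at most

$$\sum_r\frac{\pi_r}{\tau_r^2}\,\mathbb E\|A_i\Pi_i^{(b)}\|_F^2+k_{i-1}\ln l\lesssim\Lambda^2\sum_{a\le J+1-b}F_{i,a}.$$

A nonzero band has $F_{i+1,b}>\theta^2$, so $T_{i,b}\le2\Lambda^2F_{i+1,b}/\theta^2$. The sampled units of step $i$ therefore cost $O(\Lambda^4\mathcal K_i)$ in total.

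The output matrix costs $\Lambda\,\mathbb E\|A_l\|_F^2/(2\theta^2)\lesssim\Lambda\mathcal K_{l-1}$. The shape costs $O\big(\sum_i(k_i+J+\Lambda\sum_bT_{i,b})\big)\lesssim\Lambda^3\sum_i\mathcal K_i$. Both estimates use $F_{i,0}\ge1$. ∎

## 4.6 Selecting the parameter $c_0$

*Proof of Theorem 4.1.* Rescale each sketch to output $c_0\hat f/\theta$. This is possible because $\theta$ is part of its shape. By Lemma 4.5 and Chebyshev's inequality, we can fix $c_0$ so that each coordinate is within $1/4$ of the corresponding coordinate of $c_0f/\theta$ with probability at least $7/8$.

Take the coordinatewise median of $n_0$ independent sketches, where $n_0$ is the least odd integer at least $2\log_2(Km)$. For each input, some coordinate is off by more than $1/4$ with probability at most $K2^{n_0}8^{-n_0/2}\le1/m$.

Give this predictor loss one when its margin is at most $1/2$, and loss zero otherwise. Since $c_0\epsilon/\theta\ge1$,

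$$L_{\mathcal D,0}\le L_{\mathcal D}(\mathcal Q^{\otimes n_0})+\tfrac1m,\qquad L_S(\mathcal Q^{\otimes n_0})\le L_{S,\gamma}+\tfrac1m .$$

Apply (2.1) with the prior $\mathcal P^{\otimes n_0}$, which does not depend on the weights, the hidden widths or $\gamma$. By Lemma 4.6 and (4.3), the divergence is $O(n_0\Lambda^4\mathcal C_s(c_0\epsilon/16))$. Since $\Lambda=O(\ln(2+l/\epsilon))$, this proves (4.1) with $c=c_0/16$. ∎

# Chapter 5. A lower bound for prescribed spectra

For a profile $s$, let $\mathcal H_s$ be the class of networks (1.1), of any widths, in which the $j$th singular value of $W_i$ is at most $s_{i,j}$ for all $i$ and $j$. Put

$$\kappa(m)=\lceil50\log_2m\rceil,\qquad\eta_s(m)=\prod_{i<l}s_{i,\kappa(m)} .$$

**Theorem 5.1.** There are a universal $m_0$ and a function $\omega(m)=\exp(O(\sqrt{\ln m}\,\ln\ln m))$ such that the following holds. Let $m\ge m_0$, $l\ge3$ and $K=2$. Let $s$ be a profile with $s_{l,3}=0$ and $\eta_s(m)>0$, and suppose that $\mathcal C_s(\epsilon)\ge m$.

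Then every graph $G$ carries $m$ feature matrices, of a suitable dimension and with row norms at most $B$, such that each of their $2^m$ labellings is realized in $\mathcal H_s$ with margin greater than

$$B\,g(G)\,\eta_s(m)\,\epsilon/\omega(m).$$

**Corollary 5.1.1 (Critical margin).** Let $m\ge m_0$, $l\ge3$, $K=2$ and $s_{l,3}=0$. Consider distributions of labelled features on a fixed graph $G$. Put

$$\epsilon^*=\max\{\epsilon:\mathcal C_s(\epsilon)\ge2m\},\qquad\gamma^*=Bg(G)\epsilon^* .$$

1. Suppose that $\gamma\ge c^{-1}\ln^3(lm)\,\gamma^*$. For every distribution, with probability at least $1-\delta$, all of $\mathcal H_s$ satisfies (4.1) with $\Xi=O(1/\ln m+\ln(m/\delta)/m)$.
2. Suppose that $0<\gamma\le\gamma^*\eta_s(2m)/\omega(2m)$. In a suitable input dimension, there is a distribution for which every sample of size $m$ admits a network in $\mathcal H_s$ with $L_{S,\gamma}=0$ and $L_{\mathcal D,0}\ge1/2$. Moreover, every learning rule has expected error at least $1/4$ on some distribution that $\mathcal H_s$ realizes with margin greater than $\gamma$.

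*Proof of the corollary.* The maximum exists by left-continuity, and $\epsilon^*\ge(2m)^{-1/2}$. For $t>1$ we have $\mathcal C_s(t\epsilon^*)\le2m/t^2$. For a network in $\mathcal H_s$, termwise comparison bounds the pair complexity in Theorem 4.1 by $\mathcal C_s(c\gamma/(Bg(G)))$. Part 1 follows with $t=\ln^3(lm)$.

For part 2, use the uniform distribution on the $2m$ inputs from Theorem 5.1. Whatever their labels, some network fits the sampled inputs and misclassifies all the others. If the labels are uniformly random, any rule errs with probability $1/2$ on each unseen input. ∎

The rest of the chapter proves Theorem 5.1. The labels are stored in the weights as Reed–Muller codewords and recovered by the standard decoding along lines [17]. Locally decodable codes were used for a related purpose, to bound Rademacher sums of tensors from below, in [18]. The representation of a function by its second differences appears in the lower bound of [19]. Notation is local to this chapter, and all numerical inequalities are for large $m$.

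## 5.1 Reductions and parameters

We make four reductions.

- It suffices to treat one node with $P=1$. For features $X=\mathbf 1x^\top$, homogeneity shows that the output on $G$ is $g(G)$ times the one-node output.
- We may assume that $s_{i,\kappa}=1$ for $i<l$, where $\kappa=\kappa(m)$. Otherwise, use the larger profile $\min(1,s_{i,j}/s_{i,\kappa})$ and afterwards multiply $W_i$ by $s_{i,\kappa}$.
- We may assume that $\epsilon\ge m^{-1/2}$, because $\mathcal C_s(m^{-1/2})\ge m$ always holds.
- We may assume that $s_{i,j}=0$ for $j>m$. If a pair with an index above $m$ is counted, then so are $m$ pairs with both indices at most $m$, and each contributes at least one.

Let $\mu_i\ge1$ be the maximum of $jk(s_{i,j}s_{i+1,k}/\epsilon)^2$ over the pairs counted at layer $i$. The $i$th term of $\mathcal C_s(\epsilon)$ is at most $\mu_i(1+\ln m)^2$. The term $i=l-1$ is at most twice the term $i=l-2$, because $s_{l,3}=0$. Hence there is a set $I\subseteq\{1,\dots,l-2\}$, contained in one residue class modulo 3, with

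$$|I|\le m,\qquad\sum_{i\in I}\mu_i\ge\frac m{9(1+\ln m)^2}.$$

Set

$$t=\lceil\sqrt{\log_2m}\rceil,\qquad q=2^t,\qquad\nu=\lceil4\log_2m\rceil,\qquad\zeta=432(1+\ln m)^2(4t)^{t+1}.$$

Fix an even integer $D\in[q/(4t),q/(2t)]$ and a set $\Omega\subseteq\mathbb F_q$ of size $D$.

For each $i\in I$ we build a *gadget*. Let $(j,k)$ attain $\mu_i$, and put $a=s_{i,j}$ and $b=s_{i+1,k}$. Choose:

- $N$, the largest power of two at most $\lceil j/2\rceil$;
- $v\ge1$, the largest integer with $L:=(q^v-1)/(q-1)\le\lceil k/2\rceil$;
- $M$, the power of two in $[\zeta(ab/\epsilon)^2,\,2\zeta(ab/\epsilon)^2)$.

Then $N\ge j/4$, $q^v\ge k/4$, $v\le t+1$ and $NMq^v\le m^4$.

The gadget owns one input for each *address*

$$\alpha=(p,r,z)\in\{0,1\}^{\log_2N}\times\{0,1\}^{\log_2M}\times\Omega^v .$$

There are $NMD^v\ge27(1+\ln m)^2\mu_i$ addresses. The gadgets therefore own at least $3m$ inputs in total.

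## 5.2 Encoding the labels

Identify $\mathbb F_q^v$ additively with $\mathbb F_2^{tv}$. For bit strings, write $\chi_x(x')=(-1)^{\langle x,x'\rangle}$.

For each gadget and each $(p,r)$, draw an independent uniform polynomial $F_{p,r}$ on $\mathbb F_q^v$ of degree less than $D$ in each variable. Let $\xi_p(r,z)\in\{\pm1\}$ be $-1$ raised to the first bit of $F_{p,r}(z)$. The label of address $(p,r,z)$ is $\xi_p(r,z)$. By interpolation on $\Omega^v$, these labels are independent and uniform.

The total degree of $F_{p,r}$ is at most $v(D-1)\le q-2$, so its values sum to zero on every affine line. For each of the $L$ lines $\ell$ through the origin, this gives

$$\xi_p(r,z)=\prod_{d\in\ell\setminus\{0\}}\xi_p(r,z+d). \tag{5.1}$$

Define the Walsh transform

$$\hat\xi_p(r',z')=(Mq^v)^{-1/2}\sum_r\sum_{z\in\mathbb F_q^v}\chi_r(r')\chi_z(z')\xi_p(r,z).$$

By Parseval's identity, its mean square is one.

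**Lemma 5.2.** With probability at least $1/2$, we have $|\hat\xi_p(r',z')|\le q$ for all gadgets and all arguments.

*Proof.* Polynomials of total degree less than $D$ interpolate arbitrary values at any $D$ points. The signs $\xi_p(r,z)$ are therefore uniform and $D$-wise independent. The $D$th moment of a Walsh coefficient equals the one for independent signs, which is at most $(D-1)!!\le D^{D/2}$.

By Markov's inequality, a coefficient exceeds $q$ in absolute value with probability at most $2^{-D}\le m^{-5}/2$. There are at most $m^5$ coefficients. ∎

Fix polynomials for which this event holds. We construct a network that realizes their labels.

## 5.3 Constructing the network

We use column vectors and ReLU layers $0,\dots,l-1$. Layer $0$ will not depend on the polynomials, and its output will serve as the network input. Gadget $i$ occupies layers $i-1,i,i+1$, called its stages $1,2,3$. Different gadgets occupy disjoint layers.

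**Keys.** Give the gadgets distinct names $\iota\in\{0,1\}^\nu$, and pad addresses with zeros to $\nu$ bits. The initial *key* of an input consists of three copies of $(1,\mathbf 1+\iota,\mathbf 1+\alpha)$, followed by two coordinates $y=y'=1$. Its dimension is $\kappa_0=6\nu+5\le\kappa/2$, and its norm is at most $2\sqrt{\kappa_0}\le q/3$.

Stage $e$ reads copy $e$. It reads a constant as a multiple of the first coordinate of that copy, and a bit as a coordinate minus the first coordinate. In this way every affine function of $(\iota,\alpha)$ becomes a linear form in the key.

**Units.** Let $T(x)=(-1)^x$ at integers $|x|\le q$, let $T$ vanish at all other integers, and interpolate linearly. Let $c_\theta$ be its change of slope at the integer $\theta$, for $|\theta|\le q+1$. Then $|c_\theta|\le4$ and

$$\sum_\theta c_\theta=\sum_\theta\theta c_\theta=0,\qquad T(x)=\sum_\theta c_\theta\sigma(x-\theta)=\sum_\theta c_\theta\sigma(\theta-x). \tag{5.2}$$

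Each stage has a set $\mathcal U$ of units. A unit $u$ has a *gate* $\phi_u$, which is read from the key, and a *payload* $x_u$, which comes from the preceding stage. In the table, inner products are taken over the integers.

| Stage | Units | Gate |
|---|---|---|
| 1 | $p'\in\{0,1\}^{\log_2N}$ | $\langle p,p'\rangle$ |
| 2 | $\alpha'=(p',r',z')$, with $z'$ ranging over $\mathbb F_q^v$ | $\langle\alpha,\alpha'\rangle+\frac12$ |
| 3 | lines $\ell$ through the origin | $(q-1)/2$ |

Put $\lambda_1=q^{-7}$, $\lambda_2=aq^{-9}$ and $\lambda_3=abq^{-13}/\sqrt M$. Let $\mathrm{dist}$ be the Hamming distance from $\iota$ to the gadget's name, which is affine in $\iota$. Stage $e$ has neurons $(u,\theta,\pm)$ with preactivations

$$|\mathcal U|^{-1/2}\Big[\lambda_e(\phi_u-\theta\pm x_u)+4q\lambda_1\,\mathrm{dist}+\lambda_1c_\theta(y-y')\,\mathbb 1\{e=3,\ \text{sign }+\}\Big]. \tag{5.3}$$

For $e=1,2$, the *output* of unit $u$ is $o_u=\lambda_e^{-1}|\mathcal U|^{1/2}\sum_\theta c_\theta\mathbf h_{u,\theta,+}$, where $\mathbf h$ denotes the activations.

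Let $\Gamma_i$ be the matrix that maps a key to the preactivations (5.3) of layer $i$ when the payload is zero. It is empty if the layer belongs to no gadget. As a form in the key, the bracket in (5.3) has coefficient norm $O(\lambda_1q\nu)\le\lambda_1q^2$. Hence

$$\|\Gamma_i\|_2\le\lambda_1q^2\sqrt{4q+6}\le q^{-4}.$$

**Payloads.** Stage 1 has payload zero. Stages 2 and 3 have payloads $\mathcal R_1o$ and $\mathcal R_2o$, where $o$ is the output of the preceding stage. The linear maps are defined by

$$(\mathcal R_1\chi_p)(p',r',z')=-\tfrac1{2q}\chi_p(p')\,\hat\xi_p(r',z'),$$

$$(\mathcal R_2o)_\ell=-\tfrac q2\sqrt{Mq^v}\ \operatorname*{avg}_{\alpha'}\Big[o_{\alpha'}\sum_{d\in\ell\setminus\{0\}}\chi_d(z')\Big].$$

Measure functions on units in the root-mean-square norm. The map $\mathcal R_1$ sends the orthonormal basis $(\chi_p)$ to orthogonal vectors of norm $1/(2q)$. It therefore has rank $N$ and norm at most one.

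The inner sums in $\mathcal R_2$ are orthogonal for different lines and have squared norm $q-1$. By Bessel's inequality and $L\ge q^{v-1}$, the map $\mathcal R_2$ has norm at most $q^2\sqrt M$. Its rank is at most $L$.

When layers $i-1$ and $i$ are consecutive stages of one gadget, let $U_i$ map the activations of layer $i-1$ to the payload terms of (5.3) in layer $i$. Otherwise put $U_i=0$.

Forming the outputs of stage $e$ has norm at most $4\sqrt{2q+3}/\lambda_e$. Inserting the payload into stage $e+1$ has norm $\lambda_{e+1}\sqrt{4q+6}$. The product of these norms is at most $q^2\lambda_{e+1}/\lambda_e$. Thus, for gadget $i$,

$$\|U_i\|_2\le a,\quad\operatorname{rank}U_i\le N,\qquad\|U_{i+1}\|_2\le b,\quad\operatorname{rank}U_{i+1}\le L. \tag{5.4}$$

**Weights.** Add $\kappa_0$ *carrier* neurons to every layer, and extend $U_i$ by zeros on them. Define

$$E_i=\begin{pmatrix}\Gamma_i\\(I-\Gamma_i^\top\Gamma_i)^{1/2}\end{pmatrix},\qquad W_i^\top=E_iE_{i-1}^\top+U_i\quad(1\le i<l).$$

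Each $E_i$ has orthonormal columns. For an input with initial key $\mathbf k_{-1}$, put

$$\mathbf h_0=\sigma(E_0\mathbf k_{-1}),\qquad\mathbf h_i=\sigma(W_i^\top\mathbf h_{i-1}),\qquad\mathbf k_i=E_i^\top\mathbf h_i .$$

The last matrix $W_l$ outputs $((y-y')/\sqrt2,\,0)$, where $y$ and $y'$ are read from $\mathbf k_{l-1}$. It has rank one and norm one.

## 5.4 Verifying the construction

**Lemma 5.3.** The network belongs to $\mathcal H_s$.

*Proof.* In stages 1 and 2, the key part of (5.3) is affine in $\theta$. By (5.2), $U_iE_{i-1}=0$.

Payload terms have opposite signs on $(u,\theta,+)$ and $(u,\theta,-)$, so they are orthogonal to the key terms common to both. They are constant in $\theta$, so they are also orthogonal to the term containing $c_\theta$. Hence $E_i^\top U_i=0$.

The nonzero singular values of $W_i$ are therefore $\kappa_0$ ones together with those of $U_i$. Since $\kappa_0+\lceil j/2\rceil\le\max(\kappa,j)$, we have $s_{i,\kappa_0+N}\ge a$ for gadget $i$. Likewise $s_{i+1,\kappa_0+L}\ge b$. The claim follows from (5.4). ∎

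**Lemma 5.4.** The key of an input changes only in the three layers of its own gadget. In those layers,

$$\mathbf k_i=\mathbf k_{i-1}+\Gamma_i^\top\sigma(-\mathbf z_i), \tag{5.5}$$

where $\mathbf z_i$ is the vector of preactivations (5.3).

*Proof.* We use induction on the layer, and also show that the key stays within $q^{-3}$ of $\mathbf k_{-1}$.

The preactivation of layer $i$ is $E_i\mathbf k_{i-1}+U_i\mathbf h_{i-1}$, with the second term absent at $i=0$. Its norm is at most $q/3$, because all layers are contractions.

By the induction hypothesis, the carrier preactivations are within $q^{-3}+q^{-7}$ of $\mathbf k_{-1}$. The entries of $\mathbf k_{-1}$ are at least one, so the carriers are positive. Now $\sigma(x)=x+\sigma(-x)$ and $E_i^\top U_i=0$ give (5.5) at every layer. The change in the key has norm at most $q^{-3}/3$.

In any other gadget, $\mathrm{dist}\ge1$ and all gates are nonnegative at the initial key. With zero payload, each bracket in (5.3) is then at least $\lambda_1(3q-1)$. Moving the key by $q^{-3}$ changes the bracket by at most $\lambda_1/q$, so it stays positive.

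At the first stage of such a gadget we thus have $\mathbf h_i=E_i\mathbf k_{i-1}$. The key is unchanged, and the next payload is zero by (5.2). The same reasoning applies to the other two stages.

Only three layers can move the key, so its total displacement is at most $q^{-3}$. ∎

*Proof of Theorem 5.1.* Follow the input with address $(p,r,z)$ through its own gadget. By (5.5), a stage alters only the key coordinates that it reads. Each stage therefore finds its own copy intact, with $\mathrm{dist}=0$, and stage 3 finds $y=y'$. By (5.2), stages 1 and 2 output $o_u=T(\phi_u+x_u)$.

Stage 1 outputs $\chi_p$.

Stage 2 receives $x=\mathcal R_1\chi_p$, whose entries lie in $[-\frac12,\frac12]$ by Lemma 5.2. For an integer $0\le k<q$ and $|x|\le\frac12$, we have $T(k+\frac12+x)=-2x(-1)^k$. Stage 2 therefore outputs

$$o_{\alpha'}=\tfrac1q\,\chi_r(r')\chi_z(z')\,\hat\xi_p(r',z').$$

By Walsh inversion, stage 3 receives

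$$x_\ell=-\tfrac12\sum_{d\in\ell\setminus\{0\}}\xi_p(r,z+d).$$

Thus $\phi_\ell+x_\ell$ counts the negative factors in (5.1), and $T(\phi_\ell+x_\ell)=\xi_p(r,z)$ for every line. Equations (5.5) and (5.2) now give

$$y-y'=2\lambda_1\lambda_3\,\xi_p(r,z).$$

By Lemma 5.4, this value reaches the output unchanged.

Use $(B/q)\mathbf h_0$ as the input. It has norm at most $B$ and does not depend on the polynomials. Identify the sign $+1$ with the first class. The margin is

$$\sqrt2\,\lambda_1\lambda_3B/q>\frac{B\epsilon}{q^{21}\sqrt{2\zeta}} .$$

Take $\omega(m)=q^{21}\sqrt{2\zeta}$, which has the stated order.

By Lemma 5.2, at least half of all labellings of our $m'\ge3m$ inputs are realized with this margin. The Sauer–Shelah lemma states that a family of more than $\sum_{j<m}\binom{m'}j$ labellings shatters some $m$ points. This sum is less than $2^{m'-1}$, which completes the proof. ∎

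## 5.5 Discussion

- **When the bounds meet.** The two margins in Corollary 5.1.1 differ by a factor $m^{o(1)}$ whenever $\eta_s(2m)\ge m^{-o(1)}$ and $\ln l\le m^{o(1)}$. This covers power-law spectra at fixed depth, provided the hidden layers have rank at least $\kappa(2m)$. It also covers any depth polynomial in $m$ when each hidden layer begins with $\kappa(2m)$ unit singular values, whatever the remaining values are.

- **The top of the spectrum.** Some condition on it is needed. On one node, a first layer of rank one reduces each output to $c_+\sigma(\langle u,x\rangle)+c_-\sigma(-\langle u,x\rangle)$, regardless of the later layers. We do not claim that $\eta_s$ is the optimal correction.

- **Bounds linear in the stable ranks.** Take $l=3$, $B=1$ and one node, and let $s_1$ and $s_2$ each consist of $\lceil\sqrt{2m}\rceil$ ones. Corollary 5.1.1 gives a gap of $1/2$ at margin $m^{-o(1)}$. Theorem 1 of [8], which is derived from a first-order expansion in the weights, would give a gap of $m^{-1/4+o(1)}$. It therefore cannot hold as stated for ReLU networks.

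- **Scope.** Theorem 4.1 has five logarithmic factors, so earlier bounds can be smaller for shallow networks with nearly flat spectra. It uses ReLU, whereas [9] allows general Lipschitz activations. We have not optimized the constants or evaluated the bound on data.

# Chapter 6. Conclusion

For bias-free ReLU GCNs with nonnegative diffusion and mean readout, the margin generalization gap is controlled by the graph factor $g(G)$ and the pair complexity $\mathcal C_s$ at the normalized margin. This removes the degree, width and polynomial depth prefactors of Theorem 3.1, at the price of logarithms. It also removes every pair of singular values whose product is too small to matter at that margin.

For two classes and depth at least three, under the conditions of Section 5.5, no bound over the class $\mathcal H_s$ can lower the required margin by more than a factor $m^{o(1)}$. In that regime, larger improvements must use more than the graph and the singular values, such as the singular vectors, the dimensions, the feature distribution or the training algorithm.
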